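# The Arithmetic of Reshaped Muon: Tight Complexity Beyond the Short Side

Claude

*Autonomous unpublished manuscript*

## Abstract

The Muse optimizers of Chang et al. (2026) reshape an $m\times n$ momentum block to $p\times q$ before orthogonalizing it. Their stationarity guarantee sees the reshape only through its short side $p$. We show that the worst-case complexity is governed by an arithmetic quantity,
$$\rho=\min\Big\{\frac{m+p}{\gcd(m,p)}-1,\ m,\ n\Big\}.$$
Assume Frobenius smoothness and bounded variance, and let $p\ge 9$. Reaching a gradient of nuclear norm $\epsilon$ then takes
$$\Theta\big(\rho p\,L\Delta\epsilon^{-2}+(\rho p)^2L\Delta\sigma^2\epsilon^{-4}\big)$$
iterations. The lower bound holds at every fixed matrix size and for every step-size and momentum schedule. Divisor reshapes of a square block are therefore as good as Muon, while coprime reshapes lose a factor of order $p^2$ to both Muon and normalized momentum. On some nearly square blocks, the nearest-square reshape is the worst one. Without noise, we also give tight bounds for finitely many Newton–Schulz steps and for spectral-norm smoothness.

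## 1 Introduction

Muon moves a weight matrix along the polar factor of its momentum (Jordan et al., 2024). Chang et al. (2026) observed that the polar factor can be taken in any row-major reshape of the block. This gives a ladder of optimizers, called Muse, that runs from the nearest-square reshape down to normalized SGD with momentum (nSGDM).

Let $s=\min(m,n)$, and let $p$ be the short side of the reshape. After tuning the step size, their guarantee reaches a gradient of native nuclear norm $\epsilon$ in $\widetilde O(s^2p^2\epsilon^{-4})$ iterations. Their local analysis favors balanced shapes, and their nearest-square experiments match native Muon. This leaves a basic question: **what does a reshape cost in the worst case, and does its aspect ratio determine that cost?**

We determine the cost up to universal constants. It depends on how the row boundaries of the two layouts interleave. For example, on a $1024\times1024$ block every reshape does as well as Muon under the assumptions of Chang et al. On a $1031\times1024$ block, the complexity grows like $p^2$ along the ladder. Table 1 shows the extreme cases.

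| Representation | Frobenius smoothness, with noise: coefficient of $L\Delta\sigma^2/\epsilon^4$ | Spectral smoothness, no noise: coefficient of $L\Delta/\epsilon^2$ |
|---|---|---|
| Native (Muon) | $\Theta(s^2)$ | $\Theta(1)$ |
| $p$ divides $m$, and $m\le n$ | $\Theta(s^2)$ | $\Theta(\min\{s^2/p^2,\ s\})$ |
| Vector (nSGDM) | $O(s^2)$ | $\Theta(s)$ |
| $\gcd(m,p)=1$ | $\Theta(s^2p^2)$ | $\Theta(sp)$ |

*Table 1: **Coprime reshapes reverse the short-side ladder.** The lower bounds in the middle column require a short side of at least 9.*

We prove three results.

*(i)* **Distortion of a reshape.** The largest ratio of native to reshaped nuclear norm is $\sqrt\rho$ up to a factor $\sqrt3$. It equals $\sqrt\rho$ when the dimensions have large common factors.

*(ii)* **Tight stochastic complexity under every schedule.** One objective, at the given matrix size, is hard for all step-size and momentum schedules. The closest fixed-size lower bound we know, due to Tao et al. (2026), concerns native Muon with constant hyperparameters under different smoothness and noise assumptions.

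*(iii)* **Other polar maps and geometries.** Without noise, we determine the complexity of every reshape under Newton–Schulz orthogonalization and under spectral-norm smoothness. The arithmetic dependence persists in both settings.

## 2 An Arithmetic Axis for Reshaped Muon

### 2.1 Polar Updates and Schedules

We write $\|\cdot\|_F$, $\|\cdot\|_2$ and $\|\cdot\|_*$ for the Frobenius, spectral and nuclear norms, and $[k]=\{0,\dots,k-1\}$. All constants in $O$, $\Omega$ and $\Theta$ are universal. If $A=U\Sigma V^\top$ is a compact SVD, then $\operatorname{Orth}(A)=UV^\top$. We set $\operatorname{Orth}(0)=0$.

A *representation* is a linear Frobenius isometry $T:\mathbb R^{m\times n}\to\mathbb R^{p\times q}$ with $pq=mn$ and $p\le q$. Its direction map and its *distortion* are
$$D_T(M)=T^{-1}\big(\operatorname{Orth}(T(M))\big),\qquad \kappa_T=\max_{G\ne0}\frac{\|G\|_*}{\|T(G)\|_*}.$$
The native representation has $p=s$ and $\kappa_T=1$. We use the problem class of Chang et al.

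**Assumption 2.1.** The gradient of $f$ is $L$-Lipschitz in the Frobenius norm, and $f(0)-\inf f\le\Delta$.

**Assumption 2.2.** We have $f=\mathbb E f(\cdot\,;\xi)$. At every $X$, the sample gradient $\nabla f(X;\xi)$ has mean $\nabla f(X)$ and satisfies $\mathbb E\|\nabla f(X;\xi)-\nabla f(X)\|_F^2\le\sigma^2$.

Starting from $X_1=M_0=0$, Muse draws an independent sample gradient $\widehat G_t$ at $X_t$ and sets
$$M_t=\mu_tM_{t-1}+(1-\mu_t)\widehat G_t,\qquad X_{t+1}=X_t-\eta_tD_T(M_t).\tag{1}$$

A *schedule* is a deterministic rule that chooses $\eta_t>0$ and $\mu_t\in[0,\bar\mu]$ from $\widehat G_1,\dots,\widehat G_{t-1}$. The number $\bar\mu<1$ is arbitrary and may depend on the horizon. Thus every predetermined finite sequence with $\mu_t<1$ is a schedule.

The *complexity* of $T$ is the least $K$ for which some schedule guarantees $\mathbb E\min_{t\le K}\|\nabla f(X_t)\|_*\le\epsilon$ on all instances. All representations are judged by this same native norm.

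### 2.2 The Overlap of Two Row Structures

The reshape $T_p$ reads a matrix row by row and refills a $p\times q$ matrix row by row. Put $g=\gcd(m,p)$ and write
$$m=ga,\qquad p=gb,\qquad n=bh,\qquad q=ah,\qquad \gcd(a,b)=1.$$
Define
$$r=a+b-1,\qquad \rho=\min\{r,m,n\},\qquad \rho'=\min\{r,p,q\}.$$
Here $a$ native rows hold the same entries as $b$ reshaped rows. The two sets of row boundaries cut these entries into $r$ pieces.

## 3 Distortion and Complexity of Reshaped Polar Updates

### 3.1 Nuclear-Norm Distortion of a Reshape

Passing through the Frobenius norm gives $\kappa_T^2\le s$ for any representation. For reshapes, the number of pieces gives the correct order.

**Theorem 3.1.** *Every reshape satisfies*
$$\frac\rho3\le\kappa_{T_p}^2\le\rho,\qquad \frac{\rho'}3\le\max_{G\neq0}\frac{\|T_p(G)\|_*^2}{\|G\|_*^2}\le\rho'.$$
*Moreover, $\kappa_{T_p}^2=\rho$ if $g\ge b$ and $h\ge a$, and also if $g=h=1$.*

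The proof is in Appendix B.

**Remark 3.1.** If $a=1$ or $b=1$, the two layouts are unfoldings of one tensor, and comparison inequalities are known (Hu, 2015; Wang et al., 2017). The new case is $a,b>1$, where the pieces have unequal lengths and no such tensor exists.

### 3.2 Stationarity under Every Schedule

The next theorem shows that $p\kappa_T^2$ determines the complexity. It applies to every representation, including arbitrary permutations of the entries.

**Theorem 3.2.** *There are universal constants $c,C>0$ with the following property. Let $T$ be a representation, let $L,\Delta,\sigma,\epsilon>0$ satisfy $\epsilon^2\le c\,\kappa_T^2L\Delta$, and set*
$$\Lambda=p\kappa_T^2,\qquad \mathcal K=\frac{\Lambda L\Delta}{\epsilon^2}\Big(1+\frac{\Lambda\sigma^2}{\epsilon^2}\Big).$$

*(a) Under Assumptions 2.1 and 2.2, a constant schedule gives $\frac1K\sum_{t=1}^K\mathbb E\|\nabla f(X_t)\|_*\le\epsilon$ for all $K\ge C\mathcal K$.*

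*(b) Let $p\ge9$. There is an objective $f$ satisfying Assumption 2.1 such that, for every $K\le c\mathcal K$ and every schedule, some oracle satisfying Assumption 2.2 gives*
$$\mathbb P\Big(\min_{t\le K}\|\nabla f(X_t)\|_*\ge2\epsilon\Big)\ge\frac34 .$$

**Remark 3.2.** Part (a) is the standard normalized-momentum argument, and part (b) is the main result. In its proof, one singular channel of $T$ carries a gradient that is large in the native norm. The progress along this channel is cancelled by $\Theta(p)$ other channels, whose uphill slope is hidden by the noise. Whenever the optimizer sees that slope and turns around, it is led onto another uphill slope.

Combining the two theorems classifies the reshapes.

**Corollary 3.3.** *For $p\ge9$, $\sigma>0$ and $\epsilon^2\le cL\Delta$, the complexity of $T_p$ is*
$$\Theta\Big(\frac{\rho p\,L\Delta}{\epsilon^2}+\frac{(\rho p)^2L\Delta\sigma^2}{\epsilon^4}\Big).$$
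*Always $s\le\rho p\le sp$. The first inequality is an equality when $p\mid m$ and $m\le n$. The second is an equality when $\gcd(m,p)=1$.*

**Remark 3.3.** For $p\ge 9$, this settles how far the stationarity guarantee of Chang et al. can be improved. Apply Theorem 3.2 with the $p\times q$ layout regarded as native. Their tuned rate $\widetilde O(\sqrt p\,K^{-1/4})$ for $\|T(\nabla f)\|_*$ is then optimal over all schedules, up to its logarithm. Their factor $\sqrt s$ for passing to the native norm can be replaced by $\sqrt\rho$, and by nothing of smaller order.

**Remark 3.4.** If $m>n$ is prime, every admissible short side is smaller than $m$ and hence coprime to it. For $\epsilon\le\sigma$, each reshape with $p\ge9$ is then slower than both Muon and nSGDM by a factor $\Omega(p^2)$. The nearest-square reshape has $p=n$. It has exactly the native aspect ratio, yet it loses a factor $\Theta(s^2)$ to Muon.

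Appendices C and D prove Theorem 3.2 and Corollary 3.3.

### 3.3 Newton–Schulz Maps and Spectral Smoothness

The separation does not require infinite amplification of small singular values. Say that $\varphi$ has *gain* $\Gamma\in[1,\infty]$ if
$$\tfrac12\min\{1,\Gamma x\}\le\varphi(x)\le\min\{1,\Gamma x\}\qquad(0<x\le1).$$
For a compact SVD $T(M)=U\Sigma V^\top$, the corresponding direction is $T^{-1}\big(U\varphi(\Sigma/\|M\|_F)V^\top\big)$. The exact polar map has gain $\infty$. The $i$-fold iterate of the Newton–Schulz polynomial $(3x-x^3)/2$ has gain $(3/2)^i$, as checked in Appendix E.

**Theorem 3.4.** *Let $\sigma=0$ and $\epsilon^2\le L\Delta/64$, and allow the schedule to use the current gradient as well. Let $T_p$ be any reshape with $1\le p\le q$.*

*(a) Under Assumption 2.1, the complexity with a map of gain $\Gamma$ is*
$$\Theta\Big(\max\big\{s,\ \min\{\rho p,\ \Gamma\sqrt{\rho s}\}\big\}\,\frac{L\Delta}{\epsilon^2}\Big).$$

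*(b) Replace Frobenius smoothness by $\|\nabla f(X)-\nabla f(Y)\|_*\le L\|X-Y\|_2$. Then the complexity with the exact polar map is $\Theta(\rho\rho'L\Delta/\epsilon^2)$.*

The proof is in Appendix E.

**Remark 3.5.** For a coprime reshape, the coefficient in (a) is $s\min\{p,\Gamma\}$. The loss relative to Muon thus grows geometrically with the number of Newton–Schulz steps, and reaches $p$ after $O(\log p)$ steps. For $p\mid m$ and $m\le n$, the coefficient in (b) is $\min\{s^2/p^2,s\}$. This agrees with the ordering observed by Chang et al., and it reaches the nSGDM level already at $p=\sqrt s$.

## 4 Distortion at Language-Model Shapes

Theorem 3.1 gives the exact distortion in every row of Table 2. The first six rows are the non-square blocks listed by Chang et al. The seventh is the down-projection of LLaMA2-7B. The last is the example from the introduction.

| Native shape | Nearest-square shape | $(a,b)$ | $\kappa_T^2$ | $\Lambda/s$ |
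|---|---|---|---|---|
| $2304\times768$ | $1152\times1536$ | $(2,1)$ | 2 | 3 |
| $2048\times768$ | $1024\times1536$ | $(2,1)$ | 2 | 8/3 |
| $768\times2048$ | $1024\times1536$ | $(3,4)$ | 6 | 8 |
| $3072\times1024$ | $1536\times2048$ | $(2,1)$ | 2 | 3 |
| $4096\times1024$ | $2048\times2048$ | $(2,1)$ | 2 | 4 |
| $1024\times4096$ | $2048\times2048$ | $(1,2)$ | 2 | 4 |
| $4096\times11008$ | $5504\times8192$ | $(32,43)$ | 74 | $\approx99$ |
| $1031\times1024$ | $1024\times1031$ | $(1031,1024)$ | 1024 | 1024 |

*Table 2: **Balanced reshapes can have very different distortions.** Up to universal constants, the stochastic cost relative to Muon is the square of the last column.*

In the nearest-square experiments of Chang et al., the reshaped and native nuclear norms agree within a factor $\sqrt6$ on every matrix. Those experiments therefore test reshapes that are both balanced and close to the native geometry. The last two rows separate these two properties.

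## 5 Discussion

The short side counts the singular channels that an update can use. The distortion measures how large a native gradient a single channel can hold. Under Frobenius assumptions, their product determines the worst-case complexity, and no schedule removes either factor. For reshapes the product can be estimated from a greatest common divisor, so it can be checked before training.

## 6 Limitations

These are worst-case results, and we make no claim about training losses. The stochastic lower bound uses exact polar factors, a short side of at least 9, and an oracle tailored to the schedule. It does not cover step sizes that depend on the current sample. Theorem 3.4 covers all short sides, and its first part covers finite gain, but it assumes exact gradients. We do not determine the stochastic complexity of a reshape at finite gain.

# Appendix

## A Related Work

▶ **Representations and unfoldings.** Chang et al. (2026) introduced the family studied here and proved its stationarity upper bound. Bogachev et al. (2026) motivate choosing the tensor unfolding with the most singular values. Hu (2015) and Wang et al. (2017) compare norms of a tensor and its unfoldings. Theorem 3.1 treats layouts that share no tensor structure.

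▶ **Lower bounds for Muon.** Hübler et al. (2026) and Zhang and Lin (2026a) prove oracle lower bounds in the native geometry. Such bounds apply to all first-order methods at once, so they cannot distinguish two reshapes. Tao et al. (2026) prove a tight bound for native Muon at fixed matrix size, with constant step size and momentum, spectral smoothness and a covariance bound on the noise. Zhang and Lin (2026b) prove a deterministic lower bound for NorMuon with adaptive step sizes. Theorem 3.2 handles noise, fixed matrix size and time-varying hyperparameters together.

▶ **Borrowed techniques.** The upper bound follows Cutkosky and Mehta (2020) and Chang et al. (2026). Revealing a gradient component with small probability comes from Arjevani et al. (2023). Offsetting descent by ascent in other coordinates comes from Drori and Shamir (2020). Lemma E.1 is the constant-gradient argument of Zhang and Lin (2026b), stated for a general direction map. Smirnova and Kravatskiy (2026) also build counterexamples by prescribing the polar factors of the momentum. The two alternating registers in Appendix C are modeled on clocked simulations of machines by differential equations (Branicky, 1995).

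## B Proof of Theorem 3.1

Write $T=T_p$. Nothing in this section uses $p\le q$, so the two layouts may be exchanged. It therefore suffices to prove the claims about $\kappa_T$.

Label the entry in row-major position $(\alpha ab+t)h+\beta$ by $(\alpha,t,\beta)\in[g]\times[ab]\times[h]$. Write
$$t=ib+j=ka+l,\qquad i,l\in[a],\quad j,k\in[b].$$
In the native layout, this entry has row $(\alpha,i)$ and column $(j,\beta)$. In the reshaped layout, it has row $(\alpha,k)$ and column $(l,\beta)$.

Since $a$ and $b$ are coprime, their multiples cut $[ab]$ into exactly $r$ intervals, which we call *pieces*. These are the level sets of $t\mapsto(i,k)$.

A *partial permutation matrix* is a 0/1 matrix with at most one 1 in each row and each column.

**Lemma B.1.** *There are integers $\rho_0\ge\rho/3$ and $J\ge1$ with $s/4\le J\rho_0\le s$, and partial permutation matrices $\Pi,\Pi_J\in\mathbb R^{m\times n}$, with the following properties.*

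1. *$\Pi$ has $\rho_0$ ones, and $T(\Pi)$ has rank one.*
2. *$\Pi_J$ has $J\rho_0$ ones, and $T(\Pi_J)$ has exactly $J$ nonzero singular values, all equal to $\sqrt{\rho_0}$.*

*Proof.* We construct $\Pi$ using only labels $\alpha\in[g_0]$ and $\beta\in[h_0]$.

*Case $a\le b$.* Let $g_0=\min\{g,\lceil b/a\rceil\}$ and $h_0=1$. For $i\in[a]$, let $n_i$ count the $k\in[b]$ with $\lfloor ka/b\rfloor=i$. Then $n_i\in\{\lfloor b/a\rfloor,\lceil b/a\rceil\}$ and $\sum_in_i=b$.

For each $i$, keep $\min\{g_0,n_i\}$ of these indices $k$ and give them distinct labels $\alpha(k)\in[g_0]$. Put ones at $(\alpha(k),ka,0)$. Their native rows are distinct by construction, and their native columns are distinct by coprimality. They all lie in one reshaped column.

If $g\le\lfloor b/a\rfloor$, there are $\rho_0=ga=s$ ones. Otherwise there are $\rho_0=b\ge r/2$ ones.

*Case $a>b$.* Let $g_0=1$ and $h_0=\min\{h,\lfloor a/b\rfloor\}$. Put ones at $(0,ka+b\beta,\beta)$ for $k\in[b]$ and $\beta\in[h_0]$. They fill a $b\times h_0$ submatrix of the reshaped layout. Their $t$-labels differ by at least $b$, so their native rows are distinct. Their native columns $(ka\bmod b,\beta)$ are distinct too.

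If $h\le\lfloor a/b\rfloor$, then $\rho_0=bh=s$. Otherwise
$$\rho_0=b\lfloor a/b\rfloor\ge\max\{b,\ a-b+1\}\ge r/3 .$$

*Copies.* Let $J=\min\{\lfloor g/g_0\rfloor,\lfloor h/h_0\rfloor\}$. Let $\Pi_J$ be the sum of the translates of $\Pi$ by $(eg_0,0,eh_0)$ for $e\in[J]$. These translates use disjoint rows and disjoint columns in both layouts. This gives property 2, and also $J\rho_0\le s$.

If $\rho_0=s$, we are done. Otherwise $\rho_0\ge\frac12\max\{ag_0,bh_0\}$ in both cases, and so
$$J\rho_0\ge\tfrac12\min\{g/g_0,\ h/h_0\}\,\rho_0\ge\tfrac14\min\{ga,hb\}=s/4.\qquad\square$$

*Proof of Theorem 3.1.*

**Step 1: The two bounds.** Suppose $T(G)=uv^\top$, so that $G$ has entries $u_{(\alpha,k)}v_{(l,\beta)}$. On one piece, $i$ and $k$ are constant and $j$ determines $l$. The part of $G$ on that piece is therefore a function of the native row times a function of the native column.

Hence $\operatorname{rank}G\le\rho$, and
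$$\|G\|_*\le\sqrt\rho\,\|G\|_F=\sqrt\rho\,\|T(G)\|_*.$$
Summing over an SVD of $T(G)$ gives $\|G\|_*\le\sqrt\rho\,\|T(G)\|_*$ for every $G$.

Taking $G=\Pi$ gives $\kappa_T^2\ge\rho_0\ge\rho/3$. If $g=h=1$, the construction has $\rho_0=s$, so $\kappa_T^2=\rho$.

**Step 2: Equality when $g\ge b$ and $h\ge a$.** Write $a-1=Qb+R$ with $0\le R<b$. Define weights on $[a]$ by
$$y=\sum_{e=0}^{Q}\Big[(Q+1-e)\,\delta_{eb}+(e+1)\,\delta_{eb+R}\Big].$$
Tile $\mathbb Z$ by consecutive windows of length $b$, with any offset. There are two possibilities.

- Each $eb+R$ shares a window with $eb$. Then every window meeting $[a]$ has weight $Q+2$.
- Each $eb+R$ shares a window with $(e+1)b$. Then every window meeting $[a]$ has weight $Q+1$.

For fixed $k$, the pieces are the traces of such a tiling in the variable $l$. They therefore have a common weight $\omega_k>0$.

For each $t=ka+l\in[ab]$, give $G$ the entry $\sqrt{y_l/\omega_k}$ at $(k,t,l)$, and set all other entries to zero. These labels exist because $g\ge b$ and $h\ge a$. The matrix $T(G)$ has rank one.

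In the native layout, distinct $t$ occupy distinct columns $(t\bmod b,\ t\bmod a)$. The nonzero rows correspond to the $r$ pieces, and each has unit length. So $G$ has $r$ orthonormal nonzero rows. This gives $\|G\|_*=r$ and $\|T(G)\|_*=\sqrt r$. $\square$

## C A Smooth Ratchet

A *zigzag* is a continuous piecewise linear function $y:[0,Z]\to\mathbb R$ with $y(0)=0$ and slopes $\pm1$. Let $N(z)$ count its changes of slope in $(0,z)$.

The next lemma gives a single function that rises along every zigzag and loses only a constant at each turn. The rise comes from the motion in $y$. The variable $z$ serves as a clock, and $w$ serves as memory.

**Lemma C.1.** *There are a universal constant $C_0\ge1$ and a smooth function $\phi(z,y,w)$ on $\mathbb R\times\mathbb R\times\mathbb R^4$ such that $\phi(0)=0$ and $\|\nabla\phi\|,\|\nabla^2\phi\|_2\le C_0$ everywhere, with the following property.*

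*To every zigzag one can assign a $\frac12$-Lipschitz path $w(\cdot)$ with $w(0)=0$, where $w(z)$ depends only on $y|_{[0,z]}$, such that at every point $(z,y(z),w(z))$,*
$$\nabla_w\phi=0,\qquad \partial_z\phi\le0,\qquad \phi\ge \frac z2-20\big(N(z)+1\big).\tag{2}$$

*Proof.* We construct a $120$-Lipschitz path. Rescaling $w$ by the factor $240$ then gives the statement.

**Step 1: The function.** Fix four smooth functions.

- $S(u)=u-\sin(2\pi u)/(2\pi)$. It is increasing, and at integers it satisfies $S(u)=u$ and $S'(u)=0$.
- $\psi$ is $48$-periodic, with $\psi(0)=0$ and $|\psi'|\le1$. It has $\psi'=1$ on $[-11,11]$ and $\psi'=-1$ on $[13,35]$. In particular $|\psi|\le24$.
- $\lambda$ is $20$-periodic. It equals $0$ on $[-8,1]$ and $1$ on $[2,11]$, and it is monotone on $[1,2]$ and on $[11,12]$.
- $\operatorname{sat}$ has compact support and is the identity on $[-200,200]$.

Split $w=(w^0,w^1)$ into two *registers* in $\mathbb R^2$. Put $\Phi(y;u,c)=\psi(y-S(u))+S(c)$ and
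$$\phi(z,y,w)=\Phi(y;w^0)+\lambda(z)\operatorname{sat}\big(\Phi(y;w^1)-\Phi(y;w^0)\big).$$
This function vanishes at the origin and has bounded first and second derivatives.

**Step 2: The path.** Call $[10j,10j+10]$ *epoch* $j$. Let $y_j=y(10j)$, and let $\theta$ be the slope just after $10j$. We define integer states $(u_j,c_j)$, with states $-2$ and $-1$ equal to $(0,0)$. Write $\Phi_j=\Phi(\cdot\,;u_j,c_j)$.

Choose $u_j\in[48]$ so that $y_j-u_j$ is within $1$ of $0$ modulo $48$ if $\theta=1$, and within $1$ of $24$ modulo $48$ if $\theta=-1$. Take the least such value. Then $\Phi_j'=\theta$ on $[y_j-10,y_j+10]$. Next choose the integer $c_j$ for which
$$-5<\Phi_j(y_j)-\Phi_{j-1}(y_j)\le-4.\tag{3}$$

During $[10j,10j+1]$, move register $(j+1)\bmod2$ linearly from state $j-2$ to state $j$. At all other times keep it fixed. This rule uses only the past of $y$.

By (3), $|c_j-c_{j-1}|\le53$. The speed is therefore at most $\sqrt{47^2+106^2}<120$. For the same reason, the argument of $\operatorname{sat}$ stays in $[-101,101]$. Near the path we thus have
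$$\phi=(1-\lambda)\,\Phi(y;w^0)+\lambda\,\Phi(y;w^1).\tag{4}$$

**Step 3: The derivatives.** A moving register has weight zero in (4). A resting register is at an integer point, where $S'=0$. Hence $\nabla_w\phi=0$.

The weights change only during $[10j+1,10j+2]$, when they pass monotonically from $\Phi_{j-1}$ to $\Phi_j$. At those times $|y-y_j|\le2$. Since $\Phi_j-\Phi_{j-1}$ is $2$-Lipschitz, (3) gives $\Phi_j\le\Phi_{j-1}$ whenever $|y-y_j|\le2$. Hence $\partial_z\phi\le0$.

**Step 4: The values.** Let $V_j=\Phi_{j-1}(y_j)$, so that $V_0=0$. Over epoch $j$, the value $\Phi_j(y(z))$ rises by $10$ if there is no turn in the interior of the epoch. Otherwise it falls by at most $10$. With (3), this gives $V_{j+1}\ge V_j+5$ in the first case and $V_{j+1}\ge V_j-15$ in the second. Therefore $V_j\ge5j-20N(10j)$.

For $z$ in epoch $j$,
$$\phi\overset{(\circ)}{\ge}\Phi_j(y(z))\overset{(\star)}{\ge}V_j-15\ge\frac z2-20\big(N(z)+1\big).$$
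Step $(\circ)$ uses (4) and the comparison in Step 3. Step $(\star)$ uses (3) and $|y(z)-y_j|\le10$. $\square$

We also need to make objectives bounded below. In the next lemma, points are measured in any norm and gradients in its dual.

**Lemma C.2.** *Suppose that $f_0(0)=0$, that $\nabla f_0$ is $L/2$-Lipschitz, and that $\|\nabla f_0\|^2\le L\Delta/4$ everywhere. Let $\vartheta(v)=\min\{1,\max\{0,2+2v/\Delta\}\}$ and $f(X)=\int_0^{f_0(X)}\vartheta(v)\,dv$.*

*Then $\nabla f=\vartheta(f_0)\nabla f_0$ is $L$-Lipschitz, and $f(0)-\inf f\le\Delta$. Moreover, $\nabla f=\nabla f_0$ wherever $f_0\ge-\Delta/2$.*

*Proof.* The function $\vartheta$ takes values in $[0,1]$, vanishes below $-\Delta$, and equals $1$ above $-\Delta/2$. The Lipschitz constant of $\nabla f$ is at most $L/2+(2/\Delta)(L\Delta/4)=L$. $\square$

## D Proof of Theorem 3.2

### D.1 Upper Bound

Put $e=\epsilon/\sqrt\Lambda$, so that $e^2\le L\Delta$ when $c\le 1$. Choose
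$$\alpha=1-\mu=\min\Big\{1,\frac{e^2}{64\sigma^2}\Big\},\qquad \eta=\frac{\alpha e}{10L\sqrt p}.$$
Let $G_t=\nabla f(X_t)$. Unrolling (1) gives
$$M_t-G_t=-\mu^tG_1+\alpha\sum_{i=1}^t\mu^{t-i}(\widehat G_i-G_i)+\sum_{i=2}^t\mu^{t-i+1}(G_{i-1}-G_i).$$
We have $\|G_1\|_F^2\le2L\Delta$, and each step has Frobenius length at most $\eta\sqrt p$. The noise terms are martingale differences. Hence
$$\mathbb E\|M_t-G_t\|_F\le\mu^t\sqrt{2L\Delta}+\sqrt\alpha\,\sigma+L\eta\sqrt p/\alpha .$$

Spectral–nuclear duality gives
$$\langle G_t,D_T(M_t)\rangle\ge\|T(G_t)\|_*-2\sqrt p\,\|M_t-G_t\|_F.$$
Insert this into the smoothness inequality and sum over $t$:
$$\frac1{K\sqrt p}\sum_{t=1}^K\mathbb E\|T(G_t)\|_*\le\frac{\Delta}{\eta\sqrt p\,K}+\frac{2\sqrt{2L\Delta}}{\alpha K}+2\sqrt\alpha\,\sigma+\frac{5L\eta\sqrt p}{2\alpha}.$$
If $K\ge40L\Delta/(\alpha e^2)$, each of the four terms is at most $e/4$. This threshold is $O(\mathcal K)$. Multiplying by $\kappa_T\sqrt p$ proves (a). $\square$

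### D.2 Lower Bound

**Step 1: Coordinates.** By duality, there is a matrix $H$ with $\|H\|_2=1$ and $\|T(H)\|_2=\kappa_T$. Multiplying $T$ on the left and right by orthogonal matrices changes neither $D_T$ nor $\kappa_T$. So we may assume that $T(H)$ is diagonal, with first entry $\kappa_T$.

Let $k=\lfloor(p-1)/8\rfloor\ge p/16$. For $x,z,y\in\mathbb R$, $w\in\mathbb R^4$ and $v\in\mathbb R^2$, define
$$E(x,z,y,w,v)=T^{-1}\begin{pmatrix}x&0&0&0\\0&0&zI_k&0\\0&yI_k&0&0\\0&0&0&(w^\top,v^\top)\otimes I_k\end{pmatrix}.$$
The displayed matrix has size $(3k+1)\times(8k+1)$ and is padded with zeros to size $p\times q$. Its four blocks use disjoint rows and columns. When all four are nonzero,
$$D_T\big(E(x,z,y,w,v)\big)=E\Big(\operatorname{sgn}x,\ \operatorname{sgn}z,\ \operatorname{sgn}y,\ \frac{(w,v)}{\|(w,v)\|}\Big).\tag{5}$$
The $z$ and $y$ blocks avoid the main diagonal. Pairing with $H$ therefore gives
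$$\|E(x,z,y,0,0)\|_*\ge\kappa_T|x|.\tag{6}$$

**Step 2: The objective.** Set $\gamma=2\epsilon/\kappa_T$ and $\ell=4C_0\gamma/(kL)$. Write the orthogonal projection of $X$ onto the range of $E$ as $\ell E(x,z,y,w,v)$. Define
$$f_0(X)=\gamma\ell\big(2\phi(z,y,w)-x\big).$$
Then
$$\nabla f_0=\gamma\,E\Big(-1,\ \frac{2\partial_z\phi}k,\ \frac{2\partial_y\phi}k,\ \frac{2\nabla_w\phi}k,\ 0\Big).$$
The linear map $X\mapsto(z,y,w)$ has norm $1/(\ell\sqrt k)$. Hence $\nabla f_0$ has Lipschitz constant at most $2C_0\gamma/(\ell k)=L/2$. Also $\|\nabla f_0\|_F^2\le5C_0^2\gamma^2$.

Since $\gamma^2\le4cL\Delta$, a small enough $c$ ensures
$$5C_0^2\gamma^2\le\frac{L\Delta}4,\qquad B:=\frac{\Delta}{80\gamma\ell}=\frac{kL\Delta}{320C_0\gamma^2}\ge2 .$$
Let $f$ be given by Lemma C.2. It satisfies Assumption 2.1 and does not depend on the schedule.

Call $X$ a *ratchet point* if $X=\ell E(z,z,y(z),w(z),v)$ for some $v$, some zigzag $y$, and its assigned path $w$. By (2), every ratchet point satisfies
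$$\nabla f(X)=E(g_x,g_z,g_y,0,0),\qquad g_x\le0,\quad g_z\le0,\quad |g_y|\le2C_0\gamma/k.\tag{7}$$
It also satisfies $f_0(X)\ge-40\gamma\ell(N(z)+1)$. If $N(z)+1\le B$, then $f_0(X)\ge-\Delta/2$ and $g_x=-\gamma$. By (6),
$$N(z)+1\le B\quad\Longrightarrow\quad\|\nabla f(X)\|_*\ge2\epsilon.\tag{8}$$

**Step 3: A tree of trajectories.** Fix $K$ and a schedule, and set
$$\frac1\nu=1+\frac{k\sigma^2}{72C_0^2\gamma^2},\qquad \delta=\frac{(1-\bar\mu)\sigma}{24\sqrt{pK}}.$$
To each binary word $\omega$ of length $t-1\le K$ we attach a ratchet point $X_\omega$, its zigzag on $[0,z]$, and a list of $t-1$ sample gradients. Given these samples, recursion (1) will arrive at $X_\omega$ with momentum
$$M_{t-1}=\widetilde M_{t-1}+\delta D_{t-1}.$$
Here $D_{t-1}$ is the last direction, and $\widetilde M_{t-1}$ has the form $E(m_x,m_z,m_y,0,0)$ with $m_x,m_z\le0$. The empty word has $X_\omega=\widetilde M_0=D_0=0$ and initial slope $\theta_0=1$.

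Suppose that $\omega$ has been treated. Its samples determine $\eta_t$ and $\mu_t$. For each next bit $\xi\in\{0,1\}$, use (7) at $X_\omega$ to define
$$\widetilde G(\xi)=E(g_x,g_z,\xi g_y/\nu,0,0),\qquad \widetilde M_t=\mu_t\widetilde M_{t-1}+(1-\mu_t)\widetilde G(\xi).$$
Again $\widetilde M_t=E(m_x,m_z,m_y,0,0)$ with $m_x,m_z\le0$. Put $\theta_t=-\operatorname{sgn}m_y$ if $m_y\ne0$, and $\theta_t=\theta_{t-1}$ otherwise. If $\xi=0$, then $m_y$ is a nonnegative multiple of its previous value. Hence
$$\xi=0\quad\Longrightarrow\quad\theta_t=\theta_{t-1}.\tag{9}$$

Extend the zigzag with slope $\theta_t$ for a duration $\tau=\eta_t/\ell$. Put $\dot w=(w(z+\tau)-w(z))/\tau$, so that $\|\dot w\|\le\frac12$. Choose $\dot v\in\mathbb R^2$ with $\|(\dot w,\dot v)\|=1$, and set
$$D_t=-E(1,1,\theta_t,\dot w,\dot v),\qquad X_{\omega\xi}=X_\omega-\eta_tD_t .$$
This is a ratchet point. A whole circle of choices of $\dot v$ is available, so we can make it differ from the finitely many points already assigned.

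Finally, append the sample $\widetilde G(\xi)+R(\xi)$, where
$$R(\xi)=\frac{\delta\,(D_t-\mu_tD_{t-1})}{1-\mu_t},\qquad \|R(\xi)\|_F\le\frac{2\delta\sqrt p}{1-\bar\mu}=\frac{\sigma}{12\sqrt K}.$$
Recursion (1) then gives
$$M_t=\widetilde M_t+\delta D_t=-E\big(|m_x|+\delta,\ |m_z|+\delta,\ (|m_y|+\delta)\theta_t,\ \delta\dot w,\ \delta\dot v\big).$$
By (5), $D_T(M_t)=D_t$. This completes the induction.

**Step 4: An unbiased oracle.** A sample is a pair of independent Bernoulli variables $(\xi,\zeta)$, with means $\nu$ and $1/(8K)$. For each word $\omega$ of length less than $K$, define the noise
$$W_\omega=\big(\widetilde G(\xi)-\nabla f(X_\omega)\big)+(1-8K\zeta)\,R(\xi).$$
The two summands have mean zero and are uncorrelated. Hence
$$\mathbb E\|W_\omega\|_F^2\le kg_y^2\Big(\frac1\nu-1\Big)+8K\,\frac{\sigma^2}{144K}\overset{(\circ)}{\le}\frac{\sigma^2}{18}+\frac{\sigma^2}{18}=\frac{\sigma^2}9 .$$
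Step $(\circ)$ uses (7) and the definition of $\nu$.

Choose $d_0>0$ so that the closed Frobenius balls of radius $d_0$ around the points $X_\omega$ are disjoint. Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to $1$ near $0$, equal to $0$ on $[1,\infty)$, and such that $|\chi'|\le2$. Define
$$f(X;\xi,\zeta)=f(X)+\sum_\omega\chi\big(\|X-X_\omega\|_F/d_0\big)\,\langle W_\omega,X-X_\omega\rangle .$$
The added term and its gradient have mean zero. In the ball around $X_\omega$, that gradient has norm at most $3\|W_\omega\|_F$, and outside the balls it vanishes. Thus Assumption 2.2 holds at every $X$.

At $X_\omega$, when $\zeta=0$, the oracle returns exactly $\widetilde G(\xi)+R(\xi)$.

**Step 5: Counting turns.** With probability at least $7/8$, all of $\zeta_1,\dots,\zeta_K$ vanish. The iterates then follow the branch $(\xi_1,\xi_2,\dots)$ of the tree. By (9), the zigzag on this branch has at most $\sum_{t\le K}\xi_t$ turns.

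By Markov's inequality, $\sum_{t\le K}\xi_t\le8K\nu$ with probability at least $7/8$. Suppose that $K\le B/(16\nu)$. On the intersection of the two events, $N+1\le B/2+1\le B$ at every iterate, so (8) applies throughout.

Finally, $k/\gamma^2\ge\Lambda/(64\epsilon^2)$, and therefore
$$\frac B{16\nu}=\frac{kL\Delta}{5120\,C_0\gamma^2}\Big(1+\frac{k\sigma^2}{72C_0^2\gamma^2}\Big)\ge c\,\mathcal K$$
for a small universal $c$. This proves (b). $\square$

*Proof of Corollary 3.3.* A matrix with one nonzero entry shows that $\kappa_{T_p}\ge1$. Hence Theorem 3.2 applies, and Theorem 3.1 gives $\Lambda=\Theta(\rho p)$.

Since $rp\ge ap\ge m\ge s$, we have $s\le\rho p\le sp$. If $p\mid m$ and $m\le n$, then $r=s/p$. If $\gcd(m,p)=1$, then $r\ge m\ge s$. $\square$

## E Proof of Theorem 3.4

**Lemma E.1.** *Let smoothness be measured in $\|\cdot\|$, which is the Frobenius or the spectral norm. Let $D$ be a direction map that is invariant under positive scaling, with $\langle G,D(G)\rangle>0$ for $G\neq0$. Put*
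$$\mathcal A(G)=\frac{\|G\|_*^2\,\|D(G)\|^2}{\langle G,D(G)\rangle^2},\qquad \mathcal A=\sup_{G\ne0}\mathcal A(G)\ge1.$$
*In the setting of Theorem 3.4, the complexity is $\Theta(\mathcal A L\Delta/\epsilon^2)$.*

*Proof.* For the upper bound, take $\mu_t=0$ and $\eta_t=\langle G_t,D(G_t)\rangle/(L\|D(G_t)\|^2)$. Each step decreases $f$ by at least $\|G_t\|_*^2/(2L\mathcal A)$.

For the lower bound, fix $G$ with $\|G\|_*=2\epsilon$. Put $D=D(G)$ and $\gamma=\langle G,D\rangle/\|D\|\le2\epsilon$. Feed the gradient $G$ to the algorithm at every step. The momentum is always a positive multiple of $G$. The iterates are therefore $X_t=-z_tD/\|D\|$, with $0=z_1<\dots<z_K$.

Choose $H$ of dual norm one with $\langle H,D\rangle=-\|D\|$. Define
$$F(z)=\int_0^z\min\Big\{\gamma,\ \frac L2\min_{t\le K}|u-z_t|\Big\}\,du,\qquad f_0(X)=\langle G,X\rangle+F(\langle H,X\rangle).$$
Then $\nabla f_0(X_t)=G$ for all $t$. The gradient is $L/2$-Lipschitz and has dual norm at most $4\epsilon$, so Lemma C.2 applies.

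Between consecutive iterates, $f_0$ decreases by
$$\int_{z_t}^{z_{t+1}}(\gamma-F')\le\frac{2\gamma^2}L .$$
Thus $f_0(X_t)\ge-\Delta/2$ for all $t\le K$, provided that
$$K\le\frac{L\Delta}{4\gamma^2}=\frac{\mathcal A(G)L\Delta}{16\epsilon^2}.$$
The truncated objective then has gradient $G$ at all $K$ iterates. Taking the supremum over $G$ finishes the proof. $\square$

It remains to estimate $\mathcal A$. Write $T=T_p$.

*Proof of Theorem 3.4(a).*

**Step 1: Upper bound.** Let $\|G\|_F=1$, $D=D(G)$ and $I=\langle G,D\rangle$. Always $\|D\|_F^2\le p$. If $\Gamma=\infty$, Theorem 3.1 immediately gives $\mathcal A\le4\rho p$. So assume $\Gamma<\infty$.

Let $\alpha$ be the sum of the singular values of $T(G)$ that are at least $1/\Gamma$. Let $\beta^2$ be the sum of squares of the others. The gain condition and Theorem 3.1 give
$$I\ge\tfrac12(\alpha+\Gamma\beta^2),\qquad \|D\|_F^2\le\Gamma I,\qquad \|G\|_*\le\min\{\sqrt s,\ \sqrt\rho\,\alpha+\sqrt s\,\beta\}.$$

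- If $\sqrt\rho\,\alpha\ge\sqrt s\,\beta$, then $\|G\|_*\le4\sqrt\rho\,I$. Hence $\mathcal A(G)\le\min\{16\rho p,\ 4\Gamma\sqrt{\rho s}\}$.
- Otherwise $\|G\|_*^2\le8sI/\Gamma$. Hence $\mathcal A(G)\le8s$.

**Step 2: Lower bound.** Take any $G$ with $s$ equal nonzero singular values. Cauchy–Schwarz gives $\mathcal A\ge s$.

Now take $\rho_0$, $J$ and $\Pi_J$ from Lemma B.1, and let $k=\lfloor\min\{p-J,\ \Gamma\sqrt J\}\rfloor$. Suppose first that $k\ge J$. Choose $Y$ so that $T(Y)$ is a partial isometry of rank $k$ whose row and column spaces are orthogonal to those of $T(\Pi_J)$. Set
$$G=\frac{\Pi_J}{\sqrt{J\rho_0}}+\frac{\sqrt J}{k}\,Y .$$
Then
$$\|G\|_F^2\le2,\qquad \langle G,D(G)\rangle\le\|T(G)\|_*=2\sqrt J,\qquad \|G\|_*\ge\langle G,\Pi_J\rangle=\sqrt{J\rho_0}.$$
After normalization, the $k$ singular values contributed by $Y$ are positive and at least $1/(\sqrt2\,\Gamma)$. Hence $\|D(G)\|_F^2\ge k/8$, and $\mathcal A\ge\rho_0k/32$.

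If instead $k<J$, we use $\mathcal A\ge s\ge\rho_0J$. In both cases,
$$\mathcal A\ge\frac{\rho_0\max\{k,J\}}{32}\overset{(\circ)}{\ge}\frac{\rho_0\min\{p,\Gamma\sqrt J\}}{64}\overset{(\star)}{\ge}\frac{\min\{\rho p,\ \Gamma\sqrt{\rho s}\}}{256}.$$
Step $(\circ)$ uses $k+J\ge\min\{p,\Gamma\sqrt J\}$. Step $(\star)$ uses $\rho_0\ge\rho/3$ and $J\rho_0\ge s/4$. $\square$

*Proof of Theorem 3.4(b).*

**Step 1: Upper bound.** Theorem 3.1 gives $\|G\|_*\le\sqrt\rho\,\langle G,D_T(G)\rangle$. The dual of its second inequality gives $\|D_T(G)\|_2\le\sqrt{\rho'}$. Hence $\mathcal A\le\rho\rho'$.

**Step 2: A lower bound of order $\rho$.** Write $T(\Pi)=\sqrt{\rho_0}\,uv^\top$ with nonnegative unit vectors $u$ and $v$. Let $e$ denote a first basis vector of the appropriate size, and take
$$G=T^{-1}\big((u+e)(v+e)^\top\big).$$
Then $D_T(G)=G/\|G\|_F$ and $\|G\|_F\le4$. One entry of $G$ is at least $1$, so $\|G\|_2\ge1$. Also $\|G\|_*\ge\langle G,\Pi\rangle\ge\sqrt{\rho_0}$. Hence $\mathcal A\ge\rho_0/256$, which suffices when $\rho'\le9$.

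**Step 3: The case $\rho'\ge10$.** Apply Lemma B.1 with the layouts exchanged. It gives a rank-one matrix $\Pi'$ such that $T(\Pi')$ is a partial permutation matrix with $\rho_1\ge\max\{4,\rho'/3\}$ ones. Put
$$Z=(I-uu^\top)\,T(\Pi')\,(I-vv^\top),\qquad Y=T^{-1}(\operatorname{Orth}Z).$$
Each projection removes a matrix of nuclear norm at most one. Hence
$$\langle Y,\Pi'\rangle=\|Z\|_*\ge\rho_1-2\ge\rho_1/2 .$$
Since $\|\Pi'\|_*=\sqrt{\rho_1}$, it follows that $\|Y\|_2\ge\sqrt{\rho_1}/2$.

Let $A=\Pi/\sqrt{\rho_0}$. After changing the sign of $Y$ if necessary, $\|A+Y\|_2\ge\|Y\|_2$. For every $\delta>0$ we have $D_T(A+\delta Y)=A+Y$. Letting $\delta\to0$ gives
$$\mathcal A\ge\rho_0\rho_1/4\ge\rho\rho'/36.\qquad\square$$

**Gain of the Newton–Schulz iteration.** Let $P(x)=(3x-x^3)/2$ and $\varsigma(u)=u/\sqrt{1+u^2}$. On $[0,1]$, the polynomial $P$ is increasing and satisfies $P(x)\le\min\{1,3x/2\}$. On the same interval,
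$$\Big(1-\frac{x^2}3\Big)^2\Big(1+\frac{5x^2}4\Big)=1+\frac{x^2(1-x^2)(21-5x^2)}{36}\ge1 .$$
With $x=\varsigma(u)$, this says that $P(\varsigma(u))\ge\varsigma(3u/2)$. Put $\Gamma=(3/2)^i$. Induction from $x\ge\varsigma(x)$ gives
$$\frac{\min\{1,\Gamma x\}}{\sqrt2}\le\varsigma(\Gamma x)\le P^{\circ i}(x)\le\min\{1,\Gamma x\},$$
as claimed in Section 3.3.
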